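# A Hardy–Ramanujan Law for the Memory of Linear Reservoirs with Nonlinear Readout Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear reservoir of width $n$ has memory capacity $n$. We ask how much of it survives when the readout sees only the coordinate-wise $\tanh$ of the state. For Ginibre recurrence without leakage and independent inputs taking $r$ values, the capacity is asymptotic to
$$\frac{3}{2\pi^2}\,\frac{r}{r-1}\,(\log n)^2 ,$$
with $r/(r-1)=1$ for continuous inputs. The constant comes from the asymptotics of integer partitions and does not depend on the recurrent gain or the input scale. Binary inputs are remembered twice as long as continuous ones. For Gaussian inputs, the law holds at every leakage rate, and leakage deforms the memory curve from a step into an explicit arccosine profile. We also identify the ridge, of the form $\exp(-c\log^2n)$, below which the large-width free-probability kernel overestimates the memory of the finite reservoir. Polynomially small input scales change the constant but not the order of growth.

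## I. Introduction

In reservoir computing (RC), the recurrent weights are drawn once and only a linear readout is fitted. One economical design keeps the recurrence linear and applies a nonlinearity to each coordinate just before the readout. The recurrence is meant to store the past, and the features to process it.

Malacarne, Ceni, and Gallicchio [1] derived the large-width kernel of this architecture by free probability (FP) and used it to select hyperparameters without simulating a reservoir. Memory capacity appears in their study both as a benchmark and as a competing selection rule. Their theory fixes the pilot sequence and a positive ridge before the width grows, so it does not say how much a reservoir of a given width can remember.

We answer that question. The map $\tanh$ is invertible and discards no information, but it mixes each past input with products of other inputs. A linear readout has to cancel those products, and they are indexed by integer partitions. To exponential order, the width needed to recall delay $k$ is the number of partitions of $k$.

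The paper makes three contributions.

1. We obtain the exact first-order asymptotics of the memory capacity, and of the logarithm of the smallest eigenvalue of the feature second-moment matrix.
2. We obtain the capacity and the limiting memory curve for every vanishing ridge sequence. This gives the sharp range in which the FP kernel predicts finite-width memory.
3. We determine the capacity when the input scale decreases as a power of the width.

All proofs are in Appendices A–F.

## II. Background and Problem Formulation

Memory capacity is well understood for linear features. It equals the rank of the controllability matrix, which is almost surely $n$ for Gaussian weights [2], [3]. Nonlinear features divide a total capacity of at most $n$ between linear and nonlinear targets [4], but this principle does not determine the shares. For nonlinear recurrences with sigmoids that are exactly linear near zero and constant far from it, rescaling the input attains both extremes, $1$ and $n$ [5]. A cavity calculation for noisy, weakly driven networks finds sublinear growth in the number of readout units [6].

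A second line of work compares finite models with their kernels. Signal energies of complex Gaussian linear recurrences leave the large-width regime at delays of order $\sqrt n$ [7]. The obstruction found here appears much earlier. For independent random features, effective dimension gives sufficient widths [8], and deterministic equivalents hold under concentration assumptions on the eigenfunctions [9]. Paquette, Xiao, and Zhu [10] estimate the whole feature spectrum for polynomial activations and power-law data. Our problem has dependent features, exponentially decaying inputs, and relevant polynomial degrees that grow with $n$.

Weighted counts of monomials are standard in the approximation of analytic functions of many variables [11], and the partition asymptotics are classical [12]. The main new step is to show that random reservoir features do neither better nor worse than this count predicts. We know of no earlier determination of the order of growth of memory in this architecture.

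We use the model of [1] with scalar input:
$$x_{t+1}=Ax_t+\alpha\sigma_{\rm in}\,g\,u_t,\qquad A=(1-\alpha)I+\alpha\sigma_rX .$$
The entries of $X\in\mathbb R^{n\times n}$ are independent $\mathcal N(0,1/n)$, the vector $g\sim\mathcal N(0,I_n)$ is independent of $X$, and $0<\sigma_r<1$, $0<\alpha\le1$, $\sigma_{\rm in}>0$. The washed-out state at time zero and its features are
$$x=\alpha\sigma_{\rm in}\sum_{k\ge0}A^kg\,u_{-1-k},\qquad z_i=\psi(x_i),\quad 1\le i\le n .$$
The series converges with probability tending to one over $(X,g)$, which we abbreviate w.h.p.

Given the weights, each $z_i$ belongs to the $L^2$ space of the input history, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put
$$\mathcal K_n=\frac1n\sum_i z_i\otimes z_i,\qquad \Gamma_n=\frac1n\big(\langle z_i,z_l\rangle\big)_{i,l\le n},\qquad P_{n,\lambda}=\mathcal K_n(\mathcal K_n+\lambda)^{-1},$$
where $P_{n,0}$ is the projection onto the span of the features. Thus $P_{n,\lambda}f$ is the population ridge prediction of a target $f$ from the features $z/\sqrt n$. The memory curve and the memory capacity are
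$$\mathrm{MC}_{n,\lambda}(k)=1-\|u_{-k}-P_{n,\lambda}u_{-k}\|^2,\qquad \mathrm{MC}_{n,\lambda}=\sum_{k\ge1}\mathrm{MC}_{n,\lambda}(k).$$

The complete-history FP kernel of [1] has the integral operator
$$\mathcal K_\infty=\mathbb E_V[\psi(\hat x)\otimes\psi(\hat x)],\qquad \hat x=\sum_{k\ge0}V_ku_{-1-k}.$$
Here $(V_k)$ is centered Gaussian with covariance $\alpha^2\sigma_{\rm in}^2\tau_{k,\ell}$, where
$$\tau_{k,\ell}=\sum_j\binom kj\binom \ell j(1-\alpha)^{k+\ell-2j}(\alpha\sigma_r)^{2j}.\tag{1}$$
Using $\mathcal K_\infty$ in place of $\mathcal K_n$ defines $P_{\infty,\lambda}$ and $\mathrm{MC}_{\infty,\lambda}$.

## III. Finite-Width Memory Law

### A. Inputs and feature map

Two assumptions hold throughout.

**Assumption 1.** The inputs are independent with a common sub-Gaussian law $\mu$ of mean zero and variance one. Either $\alpha=1$, or $\mu$ is Gaussian. The number of points in the support of $\mu$ is denoted by $r\in\{2,3,\dots,\infty\}$.

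**Assumption 2.** The real function $\psi$ extends to a bounded holomorphic function on a strip around $\mathbb R$, and $\psi'(0)\ne0$. For each $\delta>0$,
$$\min_{|b|\le d_0^{2/3}}\ \max_{d_0\le d\le(1+\delta)d_0}|\psi^{(d)}(b)|\ge e^{-o(d_0^2)}\qquad(d_0\to\infty),\tag{2}$$
where $b$ is real.

Appendix F verifies Assumption 2 for both feature maps used in [1], namely $\tanh x$ and $\operatorname{erf}(\sqrt\pi x/2)$.

### B. Laguerre modes of the kernel

Let $\vartheta_\pm=\operatorname{artanh}(1-\alpha\pm\alpha\sigma_r)$, and define
$$p=\tanh\frac{\vartheta_++\vartheta_-}2,\qquad q=\tanh\frac{\vartheta_+-\vartheta_-}2,\qquad \omega(\xi)=\frac{\xi-p}{1-p\xi}.$$
The discrete Laguerre functions
$$\varphi_j(\xi)=\frac{\sqrt{1-p^2}}{1-p\xi}\,\omega(\xi)^{j-1}=\sum_{k\ge0}\varphi_{jk}\xi^k,\qquad j\ge1,$$
form an orthonormal basis of the Hardy space $H^2$. Hence the *modes* $\zeta_j=\sum_k\varphi_{jk}u_{-1-k}$ form an orthonormal basis of the closed span of the past inputs. For $\alpha=1$, we have $p=0$, $q=\sigma_r$, and $\zeta_j=u_{-j}$. In both cases of Assumption 1, the modes are independent with law $\mu$.

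**Proposition 1 (Diagonal form of the cross-lag covariance).** *We have $\hat x=\sum_jv_j\zeta_j$, where the $v_j\sim\mathcal N(0,s^2q^{2j})$ are independent and $s^2=\alpha\sigma_{\rm in}^2/(\sigma_rq)$.*

A Laguerre eigenbasis for the continuous-time analogue appears in [13]. Write $\gamma$ for the law of $v=(v_j)$, and put $Z(v)=\psi(\sum_jv_j\zeta_j)$.

We need to resolve eigenvalues smaller than every power of $1/n$, so a comparison with independent neurons at accuracy $n^{-1/2}$ would not suffice. We compare conditional densities instead.

**Lemma 1 (One neuron given the others).** *For large $n$, an extension of the probability space carries exchangeable sequences $v^1,\dots,v^n$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-1/n$ such that, for some $c>0$,*
$$\max_i\|z_i-Z(v^i)\|\le e^{-c\log^3n}\quad\text{w.h.p.}\tag{3}$$
*Moreover, with $v^{-i}=(v^l)_{l\ne i}$, every measurable $F\ge0$ satisfies*
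$$\mathbb E\big[\mathbf 1_{\mathcal G}F(v^{-i},v^i)\big]\le(1+n^{-1/3})\,\mathbb E\!\int F(v^{-i},v)\,d\gamma(v).\tag{4}$$

### C. Memory without regularization

Set
$$\kappa_r=\frac{3}{2\pi^2(1-1/r)} .$$

**Theorem 1 (Partition law).** *For fixed $(\sigma_r,\sigma_{\rm in},\alpha)$,*
$$\frac{\mathrm{MC}_{n,0}}{\log^2n}\xrightarrow{\mathbb P}\kappa_r,\qquad \frac{\log\lambda_{\min}(\Gamma_n)}{\log^2n}\xrightarrow{\mathbb P}-2\kappa_r\log\frac1q .$$

*RC interpretation and proof idea.* The monomial $\prod_j\zeta_j^{m_j}$ enters a feature with amplitude roughly $q^{\sum jm_j}$. To isolate $\zeta_k$, the readout must cancel the monomials with $\sum jm_j<k$. Changing $q$ leaves this ordering unchanged, which explains why the hyperparameters disappear. On an alphabet of size $r$, only exponents $m_j<r$ give new functions. There are $\exp((1+o(1))\sqrt{k/\kappa_r})$ such monomials, and equating this number with $n$ gives the law.

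The lower bound on memory follows from this count and a leave-one-out argument. The upper bound cannot follow from counting alone, since a delay line with $\tanh$ features has memory proportional to $n$. We prove that every random feature stays quantitatively far from the span of the others. The required test functions have degree of order $\log n$, and the failure probability must be $o(1/n)$. Even for polynomials, the Carbery–Wright inequality [14] would then lose a factor $e^{-c\log^2n}$, and with it the constant. Lemma 3 reduces the loss to $e^{-o(\log^2n)}$.

### D. Ridge, memory curve, and weak inputs

Define
$$D_{\infty,\lambda}=\frac{\log(1/\lambda)}{2\log(1/q)},\qquad D_{n,\lambda}=\min\{\kappa_r\log^2n,\ D_{\infty,\lambda}\},$$
with $D_{\infty,0}=\infty$. Let $\mathfrak m_0(y)=\mathbf 1_{\{y<1\}}$, and for $p>0$ let
$$\mathfrak m_p(y)=\begin{cases}1,&y\le\frac{1-p}{1+p},\\[2pt] \dfrac1\pi\arccos\dfrac{1+p^2-(1-p^2)/y}{2p},&\frac{1-p}{1+p}<y<\frac{1+p}{1-p},\\[4pt] 0,&y\ge\frac{1+p}{1-p}.\end{cases}$$

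**Theorem 2 (Joint width–ridge law).** *Fix the hyperparameters and let $0\le\lambda_n\to0$. Then*
$$\frac{\mathrm{MC}_{n,\lambda_n}}{D_{n,\lambda_n}}\xrightarrow{\mathbb P}1,\qquad \mathrm{MC}_{n,\lambda_n}\big(\lceil yD_{n,\lambda_n}\rceil\big)\xrightarrow{\mathbb P}\mathfrak m_p(y)$$
*at every continuity point $y>0$ of $\mathfrak m_p$. The same limits hold for the FP kernel, with normalization $D_{\infty,\lambda}$, as $\lambda\downarrow0$.*

A natural way to recover linear memory is to drive the features weakly. To describe its effect, put
$$f_r(y)=\log\sum_{0\le m<r}e^{-my},\qquad \kappa_r(a)=\sup_{t>0}\Big\{\frac1t-\frac1{t^2}\int_{at}^\infty f_r(y)\,dy\Big\}.\tag{5}$$
This number is finite for every $a\ge0$. Since $\int_0^\infty f_r=\frac{\pi^2}6(1-1/r)$, we have $\kappa_r(0)=\kappa_r$.

**Theorem 3 (Polynomially weak inputs).** *If $\sigma_{\rm in}=n^{-\beta+o(1)}$ with $\beta>0$, and $\sigma_r,\alpha$ are fixed, then*
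$$\frac{\mathrm{MC}_{n,0}}{\log^2n}\xrightarrow{\mathbb P}\kappa_r\Big(\frac{\beta}{\log(1/q)}\Big).$$

### E. Consequence for zero-rollout selection

Taking ratios in Theorem 2 gives the following statement.

**Corollary 1 (Range of validity of the FP memory score).** *Let $0<\lambda_n\to0$ and $\log(1/\lambda_n)/\log^2n\to\ell\in[0,\infty]$. Then*
$$\frac{\mathrm{MC}_{n,\lambda_n}}{\mathrm{MC}_{\infty,\lambda_n}}\xrightarrow{\mathbb P}\min\Big\{1,\frac{2\kappa_r\log(1/q)}{\ell}\Big\}.$$
*Consider a finite candidate grid on which $q$ has a unique maximizer. If $\ell=0$, both scores select that candidate w.h.p. If $\ell=\infty$, the kernel still selects it, but the ratio of the finite-width scores of any two candidates tends to one.*

## IV. Discussion

*Accuracy of the kernel.* The FP kernel predicts memory to leading order at every polynomially small ridge, including ridges far below $n^{-1/2}$. It fails once the ridge falls below the smallest nonzero eigenvalue of the finite reservoir on the logarithmic scale. Candidates with $q$ near one, which the kernel prefers, reach this limit first.

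*Role of the hyperparameters.* At fixed hyperparameters, two combinations matter to leading order. The parameter $q$ converts ridge into capacity, and $p$ distributes that capacity over delays. For Gaussian inputs, leakage extends partial recall by the factor $(1+p)/(1-p)$ and shortens perfect recall by the same factor.

*Scope and extensions.* The results concern population scores, and we report no experiments. They are not uniform in the hyperparameters, as Theorem 3 shows. At $n=20\,000$, the leading term $\kappa_\infty\log^2n$ is about $15$, and it should not be used as a numerical forecast for a tuned reservoir. We do not treat leakage with non-Gaussian inputs, where the modes are dependent. Haar-orthogonal and cyclic recurrences have the same FP kernel [1], but Lemma 1 does not cover them.

## V. Conclusion

A coordinate-wise $\tanh$ reduces the linearly accessible memory of a Ginibre reservoir from $n$ to $\kappa_r\log^2n$. The constant records only the size of the input alphabet. The same partition count gives the smallest feature eigenvalue and the ridge at which the large-width kernel stops predicting memory.

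## Appendix A. Reduction to Gaussian Modes

### A. Proof roadmap and notation

This appendix proves Proposition 1 and Lemma 1. Appendix B counts monomials. Appendix C shows that the early modes are recalled, and Appendix D bounds the smallest eigenvalue. Appendix E combines these estimates.

Constants $c,C>0$ may depend on fixed parameters but not on $n$. Euclidean norms are written $|\cdot|$.

To include Theorem 3, from Appendix B onward we write $\alpha\sigma_{\rm in}^2/(\sigma_rq)=s^2q^{2j_0}$, with $j_0\ge0$ an integer and $s$ in a fixed compact subset of $(0,\infty)$, and we shift the mode labels by $j_0$. The modes are then indexed by $j>j_0$, with $v_j\sim\mathcal N(0,s^2q^{2j})$ under $\gamma$, and $j_0/\log n\to a$. In Theorems 1 and 2, $j_0=a=0$. In Theorem 3, $a=\beta/\log(1/q)$.

### B. Proof of Proposition 1

By the binomial theorem, $\tau_{k,\ell}$ is the average of $\xi^k\bar\xi^\ell$ over the circle $|\xi-(1-\alpha)|=\alpha\sigma_r$. The real Möbius map $\omega$ sends the two real points $\tanh\vartheta_\pm$ of this circle to $\pm q$, so it sends the circle onto $|\omega|=q$. Since $|\omega'|=(1-p^2)/|1-p\xi|^2$,
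$$\sum_{k,\ell}\varphi_{ik}\tau_{k,\ell}\varphi_{j\ell}=\frac1{2\pi\alpha\sigma_r}\oint_{|\omega|=q}\omega^{i-1}\bar\omega^{j-1}|d\omega|=\delta_{ij}\frac{q^{2j-1}}{\alpha\sigma_r}.$$
Multiplying by $\alpha^2\sigma_{\rm in}^2$ gives the covariance of the Gaussian variables $v_j=\sum_k\varphi_{jk}V_k$. ∎

### C. Proof of Lemma 1

*Truncation.* Let $y_l=X^lg$ and $L=\lceil\log^3n\rceil$. Expanding $A^k$ gives
$$x=\sigma_{\rm in}\sum_{l\ge0}\sigma_r^l\,y_l\,\tilde u_l,\qquad \tilde u_l=\sum_{k\ge l}\binom kl(1-\alpha)^{k-l}\alpha^{l+1}u_{-1-k}.\tag{6}$$
The coefficients of $\tilde u_l$ are nonnegative and sum to one, so $\|\tilde u_l\|\le1$.

Bai and Yin [15] proved that $\limsup_n\|X^m\|_{\rm op}\le m+1$ almost surely for every fixed $m$. Fix $1<R<1/\sigma_r$ and choose $m$ with $m+2\le R^m$. Submultiplicativity gives $\|X^l\|_{\rm op}\le CR^l$ for all $l$, w.h.p. This also justifies (6).

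Replace the vectors $y_l$ with $l>L$ in (6) by independent $\mathcal N(0,I_n)$ vectors, and let $v^i$ be the mode coefficients of the resulting $i$th coordinate. Both tails have norm at most $e^{-cL}$ w.h.p. Since $\psi$ is Lipschitz, (3) follows.

Let $Y=(y_0,\dots,y_L)$, with rows $y^i$, and let $S=Y^\top Y/n$. If $y^i$ were replaced by an independent standard Gaussian vector, then $v^i$ would have law $\gamma$ and be independent of $v^{-i}$, by (1), (6), and Proposition 1. It therefore suffices to bound the conditional density of $y^i$ on
$$\mathcal G=\{\|S-I\|_{\rm op}\le n^{-2/5},\ \max_i|y^i|\le L\}.$$

*Probability of $\mathcal G$.* We use the standard Arnoldi reduction. Let $o_0,o_1,\dots$ be the Gram–Schmidt vectors of $y_0,y_1,\dots$. The vector $o_k$ is determined by $g,Xo_0,\dots,Xo_{k-1}$ and is orthogonal to its predecessors. Given these data, $Xo_k$ is therefore $\mathcal N(0,I/n)$.

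Let $H$ be the $(L+1)\times(L+1)$ matrix with entries $o_j^\top Xo_k$ for $k<L$ and with last column zero. Entries below the subdiagonal vanish. Outside probability $n^{-2}$, the subdiagonal entries and $|g|/\sqrt n$ are $1+O(\sqrt{\log n/n})$, and all other entries are $O(\sqrt{\log n/n})$. Thus $H$ is within $CL\sqrt{\log n/n}$ of the shift matrix in operator norm.

The coordinates of $y_k$ in this basis are $|g|H^k\mathbf e_0$, so $\|S-I\|_{\rm op}\le CL^3\sqrt{\log n/n}$. Each $y_k/|y_k|$ is uniform on the sphere by orthogonal invariance. Hence all entries of $Y$ are $O(\sqrt{\log n})$ outside a further probability $n^{-2}$. This proves $\mathbb P(\mathcal G)\ge1-1/n$.

*Density of $Y$.* Let $S_-$ and $S_+$ be the principal submatrices of $S$ indexed by $0,\dots,L-1$ and by $1,\dots,L$. Given $y_0,\dots,y_k$, the vector $y_{k+1}$ equals a known vector plus $\varrho_kXo_k$, where $\varrho_k=o_k^\top y_k$. Its conditional density is a constant times $\varrho_k^{-n}\exp(-n|Xo_k|^2/2)$. Moreover,
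$$\prod_{k<L}\varrho_k^2=\det(nS_-),\qquad \sum_{k<L}|Xo_k|^2=\operatorname{Tr}(S_-^{-1}S_+).$$
The density of $Y$ is therefore proportional to $e^{-n\Psi(S)/2}$, where
$$\Psi(S)=S_{00}+\log\det S_-+\operatorname{Tr}(S_-^{-1}S_+).$$
The derivative of $\Psi$ in a direction $\Delta$ is
$$\Delta_{00}+\operatorname{Tr}\big[(S_-^{-1}-S_-^{-1}S_+S_-^{-1})\Delta_-\big]+\operatorname{Tr}(S_-^{-1}\Delta_+).$$
For $\Delta=yy^\top$ and $S$ near $I$, this equals $|y|^2(1+O(\|S-I\|_{\rm op}))$.

Fix all rows except the $i$th, with values compatible with $\mathcal G$. Their contribution to $S$ is within $2n^{-2/5}$ of $I$. Integrating the derivative shows that, on $|y|\le L$, the conditional density of $y^i$ is a constant times $\exp(-|y|^2/2+O(L^2n^{-2/5}))$. This ball has conditional mass at most one and standard Gaussian mass at least $1-1/n$. On the ball, the density is thus at most $1+n^{-1/3}$ times the standard Gaussian density, which proves (4). ∎

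In particular, replacing $v^i$ by an independent sample from $\gamma$ changes the joint law by at most $2n^{-1/3}$ in total variation.

## Appendix B. Counting Monomials

For a finitely supported multi-index $m=(m_j)_{j>j_0}$, write $|m|=\sum m_j$ and $\operatorname{wt}(m)=\sum jm_j$. Let $N(K)$ count the multi-indices with $\operatorname{wt}(m)\le K$ and all $m_j<r$. The proof below uses the classical generating function [12] and the model of independent multiplicities [16].

**Lemma 2.**

*(i) For $K\ge1$, $N(K)\le e^{3\sqrt K}$. If $\kappa<\kappa_r(a)$, then $N(\kappa\log^2n)\le n^{1-c}$ for large $n$.*

*(ii) Let $\kappa>\kappa_r(a)$. There are a finite integer $M$ with $2\le M\le r$, constants $a<a_1<a_2$ and $\delta>0$, and integers $d_0\asymp\log n$ with the following property. For large $n$ and each integer $d\in[d_0,(1+\delta)d_0]$, at least $n$ multi-indices supported in $\mathcal J=\mathbb Z\cap(a_1\log n,a_2\log n]$ satisfy*
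$$\max_jm_j<M,\qquad |m|=d,\qquad \operatorname{wt}(m)\le\kappa\log^2n.\tag{7}$$

*Proof.* (i) Since $f_r$ is decreasing, every $\eta>0$ gives
$$\log N(K)\le \eta K+\sum_{j>j_0}f_r(\eta j)\le\eta K+\frac1\eta\int_{\eta j_0}^\infty f_r .$$
For the first bound take $\eta=K^{-1/2}$. For the second take $\eta=t/\log n$, where $t$ makes the expression in (5) larger than $\kappa$.

(ii) Put $\Phi(t)=\int_a^\infty f_r(ty)\,dy$ and $E(t)=-\int_a^\infty yf_r'(ty)\,dy$. The function
$$\Phi(t)+tE(t)=\frac1t\int_{at}^\infty\big(f_r(y)-yf_r'(y)\big)\,dy$$
decreases continuously and strictly from $\infty$ to $0$. Where it equals one, $E(t)=(1-\Phi(t))/t\le\kappa_r(a)<\kappa$. At a slightly smaller $t$, we have $\Phi+tE>1$ and $E<\kappa$. These inequalities persist when the integrals are restricted to a suitable compact interval $[a_1,a']\subset(a,\infty)$, and $f_r$ is replaced by $f_M$ for a suitable finite $M\le r$. We keep the names $\Phi,E$ for the modified integrals.

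For $a_1\log n<j\le a'\log n$, draw independent $m_j\in\{0,\dots,M-1\}$ with probabilities proportional to $e^{-tjm_j/\log n}$. The weight has mean $(E+o(1))\log^2n$ and variance $O(\log^3n)$. With probability at least $1/2$, it is therefore $(E+o(1))\log^2n$. Each such outcome has probability $n^{-\Phi-tE+o(1)}$, so there are at least $n^{1+c}$ of them. The degree takes $O(\log n)$ values, so at least $n$ of them share a degree $d_1$.

Now set $m_j=1$ at the first $k$ sites beyond $a'\log n$. For small fixed $\eta>0$ and every $k\le\eta\log n$, the weight stays below $\kappa\log^2n$, and the degree becomes $d_1+k$. Take $a_2=a'+2\eta$, $d_0=d_1+\lceil\frac\eta2\log n\rceil$, and $\delta$ small. ∎

## Appendix C. Recall of the Early Modes

**Proposition 2.** *Fix $0<\varepsilon<1/2$ and $\kappa<\kappa_r(a)$. Let $K\to\infty$ be integers with $K\le\kappa\log^2n$. Then, w.h.p.,*
$$\langle\zeta_j,(I-P_{n,\lambda})\zeta_j\rangle\le CK^{-4}\qquad\text{for all }j_0<j\le(1-2\varepsilon)K,\ \ 0\le\lambda\le q^{2K}.$$
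*The same bound holds for $P_{\infty,\lambda}$ with $0<\lambda\le q^{2K}$, for all large $K$.*

*Proof.* Put $\rho=q^{1-\varepsilon}$, $\lambda_*=\rho^{2K}$, $N=N(K)$, and
$$\mathcal B=\{v:|v_j|\le K^{-2}j^{-3}\rho^j\text{ for all }j\}.$$
Under $\gamma$, each constraint has probability at least $cK^{-2}$. For $j>C\log K$, it allows at least $j$ standard deviations. Hence $\gamma(\mathcal B)\ge e^{-C\log^2K}$.

*Approximate dimension.* The input event $\mathcal E=\{|\zeta_j|\le Kj\text{ for all }j\}$ fails with probability at most $Ce^{-cK^2}$. On $\mathcal E$, for $v\in\mathcal B$ and $|\xi|\le1/\rho$, we have $|\sum_jv_j\zeta_j\xi^j|\le2/K$. Thus $\xi\mapsto\psi(\sum_jv_j\zeta_j\xi^j)$ is holomorphic and uniformly bounded in that disk.

Its Taylor polynomial of degree $K$ approximates the value at $\xi=1$ within $C\rho^K$, and is a combination of monomials $\zeta^m$ of weight at most $K$. If $r<\infty$, powers of order at least $r$ reduce to lower powers on the support of $\mu$. Consequently every $Z(v)$ with $v\in\mathcal B$ lies within $C\rho^K$ of the space
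$$\operatorname{span}\{\mathbf 1_{\mathcal E}\zeta^m:\operatorname{wt}(m)\le K,\ \text{all }m_j<r\},$$
whose dimension is at most $N$.

Let $\widehat{\mathcal K}=n^{-1}\sum_i\mathbf 1_{\mathcal B}(v^i)\,Z(v^i)\otimes Z(v^i)$. Its eigenvalues after the $N$th sum to at most $C\lambda_*$, so
$$\operatorname{Tr}\big[\widehat{\mathcal K}(\widehat{\mathcal K}+\lambda_*)^{-1}\big]\le CN.\tag{8}$$

*Leaving one neuron out.* Remove the $i$th term to obtain $\widehat{\mathcal K}_{-i}$. Define the leverage function, in the spirit of [8], by
$$R_i(v)=\mathbf 1_{\mathcal B}(v)\,\big\langle Z(v),(\widehat{\mathcal K}_{-i}+\lambda_*)^{-1}Z(v)\big\rangle .$$
By the Sherman–Morrison formula, the trace in (8) equals $\sum_iR_i(v^i)/(n+R_i(v^i))$. Put $T=Ne^{K^{1/4}}$, which is at most $n$ for large $n$ by Lemma 2(i). Exchangeability gives $\mathbb P(R_1(v^1)>T)\le CN/T$. Lemma 1 then gives
$$\mathbb E\,\gamma\{R_1>T\}\le Ce^{-K^{1/4}}+2n^{-1/3}=o(\gamma(\mathcal B)).$$
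Hence $\gamma\{R_1>T\}\le\gamma(\mathcal B)/8$ w.h.p.

*Extracting a mode.* Work on this event and fix $j$. Let $v'$ denote $v$ with the sign of $v_j$ reversed. This reflection preserves $\gamma(\cdot\mid\mathcal B)$. Under that law, $v_j$ has density at most $CK^2q^{-j}$. A union bound therefore produces $v\in\mathcal B$ with
$$R_1(v)\le T,\qquad R_1(v')\le T,\qquad |v_j|\ge cK^{-2}q^j.$$
Set $f=(Z(v)-Z(v'))/(2\psi'(0)v_j)$. Since $\psi''$ is bounded, $|f-\zeta_j|\le C|\zeta_j|\sum_l|v_l\zeta_l|$. Thus $\|f-\zeta_j\|\le CK^{-2}$.

Use the norm $\|f\|_*^2=\lambda_*\langle f,(\widehat{\mathcal K}_{-1}+\lambda_*)^{-1}f\rangle\le\|f\|^2$. For $j\le(1-2\varepsilon)K$,
$$\|f\|_*\le CK^2q^{-j}\rho^K\sqrt T\le q^{\varepsilon K}e^{O(\sqrt K)},$$
so $\|\zeta_j\|_*\le CK^{-2}$. By (3), $\widehat{\mathcal K}_{-1}\preceq\mathcal K_n+\lambda_*$ w.h.p. For $\lambda\le\lambda_*$, it follows that
$$I-P_{n,\lambda}\preceq\lambda_*(\mathcal K_n+\lambda_*)^{-1}\preceq2\lambda_*(\widehat{\mathcal K}_{-1}+\lambda_*)^{-1}.$$
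This proves the finite-width statement.

For the FP kernel, replace both $\widehat{\mathcal K}$ and $\widehat{\mathcal K}_{-1}$ by $\int_{\mathcal B}Z\otimes Z\,d\gamma\preceq\mathcal K_\infty$. Then (8) reads $\int R_1\,d\gamma\le CN$. Markov's inequality bounds $\gamma\{R_1>T\}$, and the extraction step is unchanged. ∎

## Appendix D. The Smallest Eigenvalue

### A. A small-ball estimate

For polynomials, it is known that bounding the degree in each separate variable improves small-ball estimates. We need a version for holomorphic functions, which we obtain by iterating a Cartan-type argument.

**Lemma 3.** *Let $M\ge1$, and let $h$ exceed an absolute constant. Let $F$ be holomorphic near the polydisk $\{\max_j|w_j|\le e^h\}\subset\mathbb C^J$. Suppose that $|F(w)|\le\prod_j\max\{1,|w_j|\}^M$ there, and that $|F|\ge e^{-B}$ somewhere in the closed unit polydisk. If $w\sim\mathcal N(0,I_J)$ and $t>0$, then, outside probability $e^{-t}+2Je^{-h^2/2}$, we have $\max_j|w_j|\le h$ and*
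$$-\log|F(w)|\le(B+Mh+MJ\log h)\,e^{C(J+t)/h},$$
*where $C$ is absolute.*

*Proof.* We start with one variable. Let $\phi\not\equiv0$ be holomorphic near $|\xi|\le R=e^h$, with $|\phi|\le1$ on that disk. Put $\mathcal U=-\log|\phi|$ and $\Lambda=\min_{|\xi|\le1}\mathcal U(\xi)=\mathcal U(\xi_0)$. We claim that there is a function $Y\ge0$ on $\mathbb R$ such that
$$\mathcal U(y)\le\Lambda\big(1+Y(y)/h\big)\quad(|y|\le h),\qquad \mathbb E\,e^{Y(w_1)/6}\le C.\tag{9}$$

By the Poisson–Jensen formula, $\mathcal U$ is a nonnegative harmonic function plus the sum, over the zeros $\chi$ of $\phi$ in the disk, of the nonnegative Green functions
$$G(\xi,\chi)=h-\log|\xi-\chi|+\log|1-\bar\chi\xi/R^2|.$$
Separate the zeros with $|\chi|<\sqrt R$. The remaining part of $\mathcal U$ is nonnegative and harmonic in $|\xi|<\sqrt R$. By Harnack's inequality, it increases by at most $\Lambda/h$ from $\xi_0$ to $y$.

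Each separated zero has $G(\xi_0,\chi)\ge h/3$, so there are at most $3\Lambda/h$ of them. Each also satisfies
$$G(y,\chi)-G(\xi_0,\chi)\le1+\log\Big(1+\frac{1+|y|}{|y-\chi|}\Big).$$
Let $\bar\ell(y)$ be the average of these logarithms, or zero if there are no such zeros. Then $Y=4+3\bar\ell$ satisfies the first inequality in (9). The second follows from Jensen's inequality, because $\mathbb E\big(1+\frac{1+|w_1|}{|w_1-\chi|}\big)^{1/2}$ is bounded uniformly in $\chi\in\mathbb C$.

Now put $\widetilde F=F/(h^{MJ}e^{Mh})$. As long as $|w_1|,\dots,|w_j|\le h$, define
$$\Lambda_j=\min_{|\xi_{j+1}|,\dots,|\xi_J|\le1}-\log|\widetilde F(w_1,\dots,w_j,\xi_{j+1},\dots,\xi_J)|.$$
Fix $\xi_{j+2},\dots,\xi_J$ at a measurably chosen minimizer. The resulting function of $\xi_{j+1}$ is bounded by one on the disk of radius $e^h$. By (9),
$$\Lambda_{j+1}\le\Lambda_j(1+Y_{j+1}/h)\ \text{ if }|w_{j+1}|\le h,\qquad \mathbb E\big[e^{Y_{j+1}/6}\mid w_1,\dots,w_j\big]\le C.$$
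If a coordinate exceeds $h$ in modulus, set all later $Y_j$ to zero. Markov's inequality gives $\sum_jY_j\le C(J+t)$ outside probability $e^{-t}$. When all $|w_j|\le h$,
$$-\log|F(w)|\le\Lambda_J\le\Lambda_0e^{\sum_jY_j/h},\qquad\Lambda_0\le B+Mh+MJ\log h.$$
The Gaussian tail bound completes the proof. ∎

### B. Distance of a feature from the others

**Proposition 3.** *For every $\kappa>\kappa_r(a)$, $\lambda_{\min}(\Gamma_n)\ge q^{2\kappa\log^2n}$ w.h.p.*

*Proof.* Put $K=\kappa\log^2n$. Since $\kappa$ may be decreased slightly, it suffices to prove the bound $q^{2K}e^{-o(K)}$. Take $M,\mathcal J,d_0,\delta$ from Lemma 2(ii), and let $J=|\mathcal J|\asymp\log n$.

Fix the modes outside $\mathcal J$ at values $\eta$ satisfying
$$\sum_{j\notin\mathcal J}q^{2j}\eta_j^2\le2/(1-q^2).\tag{10}$$
By Markov's inequality, such $\eta$ have input probability at least $1/2$. The restricted feature is
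$$Z_\eta(v)=\psi\Big(b+\sum_{j\in\mathcal J}v_j\zeta_j\Big)\in L^2(\mu^{\mathcal J}),\qquad b=\sum_{j\notin\mathcal J}v_j\eta_j .$$

We claim that there is a deterministic $\Delta=q^Ke^{-o(K)}$ such that, for every such $\eta$ and every subspace $\mathcal V\subset L^2(\mu^{\mathcal J})$ of dimension less than $n$,
$$\gamma\{v:\operatorname{dist}(Z_\eta(v),\mathcal V)<\Delta\}\le n^{-2}.\tag{11}$$

*Choice of degree.* By (10), $b$ is centered Gaussian with bounded variance. Hence $|b|\le d_0^{2/3}$ outside probability $n^{-3}$. Condition on coordinates $(v_j)_{j\notin\mathcal J}$ for which this holds. By (2), some $d\in[d_0,(1+\delta)d_0]$ has $|\psi^{(d)}(b)|\ge e^{-o(K)}$, uniformly in $b$. Choose a set $\mathcal M$ of exactly $n$ multi-indices supported in $\mathcal J$ and satisfying (7).

*Test function.* Fix $U$ such that the restriction of $\mu$ to $[-U,U]$ has at least $M$ support points. The first $M$ powers are linearly independent for this restricted measure. Hence there are bounded functions $e_0,\dots,e_{M-1}$, supported in $[-U,U]$, with
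$$\int e_k(y)\,y^l\,d\mu(y)=\delta_{kl}\qquad(0\le k,l<M).$$
Put $e_m=\prod_{j\in\mathcal J}e_{m_j}(\zeta_j)$. Since $\dim\mathcal V<n$, there are real coefficients with $\max|c_m|=1$ such that
$$f=\sum_{m\in\mathcal M}c_m\,q^{-\operatorname{wt}(m)}e_m\perp\mathcal V.$$
This function satisfies $\|f\|\le nC^Jq^{-K}$.

Write $v_j=sq^jw_j$ for $j\in\mathcal J$, so that $w$ is standard Gaussian. Let $F_m(w)=\langle e_m,Z_\eta(v)\rangle$ and $F(w)=\langle f,Z_\eta(v)\rangle$.

*Upper bound on $F$.* For a small constant $c_1$, the function $F_m$ is holomorphic and bounded by $C^J$ on the polydisk $|w_j|\le c_1q^{-j}/J$. Its coefficient at $w^\nu$ is
$$\frac{\psi^{(|\nu|)}(b)}{\nu!}\,s^{|\nu|}q^{\operatorname{wt}(\nu)}\langle e_m,\zeta^\nu\rangle.\tag{12}$$
This vanishes unless $\nu\ge m$ coordinate-wise, so $F_m$ is divisible by $w^m$. The maximum principle applied to $F_m/w^m$ gives
$$|F_m(w)|\le C^J(J/c_1)^d\,q^{\operatorname{wt}(m)}|w^m|.$$
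Put $h=\frac12a_1\log(1/q)\log n$. For large $n$, the polydisk above contains a neighborhood of the polydisk of radius $e^h$. On the latter,
$$|F(w)|\le e^{O(\log n\,\log\log n)}\prod_j\max\{1,|w_j|\}^M.\tag{13}$$

*Lower bound on $F$.* For $m,\nu\in\mathcal M$, we have $\langle e_m,\zeta^\nu\rangle=\delta_{m\nu}$. By (12), the coefficient of $F$ at $w^m$ is $c_m\psi^{(d)}(b)s^d/m!$, where $m!\le(M!)^J$. Cauchy's inequality shows that $|F|\ge e^{-o(K)}$ somewhere in the unit polydisk.

Divide $F$ by the prefactor in (13), and apply Lemma 3 with $t=3\log n$ and $B=o(K)$. The ratio $(J+t)/h$ is bounded. Thus $|F(w)|\ge e^{-o(K)}$ outside probability $2n^{-3}$. All estimates are uniform in $\eta$, $b$, and $\mathcal V$. Since $\operatorname{dist}(Z_\eta(v),\mathcal V)\ge|F(w)|/\|f\|$, this proves (11).

*From distances to the eigenvalue.* We finish with the usual distance bound for a least singular value. Apply (4) and (11) with $\mathcal V=\operatorname{span}\{Z_\eta(v^l):l\ne i\}$, and sum over $i$. For each $\eta$ satisfying (10), the probability that $\mathcal G$ holds and one of the $n$ distances is below $\Delta$ is at most $2/n$. When all distances are at least $\Delta$,
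$$\Big\|\sum_i\theta_iZ_\eta(v^i)\Big\|\ge\Delta\max_i|\theta_i|\ge\frac{\Delta|\theta|}{\sqrt n}\qquad\text{for all }\theta\in\mathbb R^n.$$
By Fubini's theorem and Markov's inequality, w.h.p. this holds for a set of $\eta$ of input probability at least $1/4$. Integrating the square over $\eta$ gives $\|\sum_i\theta_iZ(v^i)\|\ge\Delta|\theta|/(2\sqrt n)$.

By (3), replacing $Z(v^i)$ by $z_i$ changes the left side by at most $\sqrt n\,e^{-c\log^3n}|\theta|$. Therefore $\lambda_{\min}(\Gamma_n)\ge\Delta^2/(16n^2)=q^{2K}e^{-o(K)}$ w.h.p. ∎

## Appendix E. Proofs of Theorems 1–3

Write $P=P_{n,\lambda}$ and $\widetilde P=2P-P^2$. Then
$$0\preceq P\preceq\widetilde P\preceq I,\qquad \widetilde P\preceq2P,\qquad \mathrm{MC}_{n,\lambda}(k)=\langle u_{-k},\widetilde Pu_{-k}\rangle.$$
The trace over the span of the inputs does not depend on the basis, so $\mathrm{MC}_{n,\lambda}=\sum_j\langle\zeta_j,\widetilde P\zeta_j\rangle$.

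Let $D=\min\{\kappa_r(a)\log^2n,D_{\infty,\lambda}\}$. In all three theorems, $D\to\infty$ and $j_0=o(D)$.

*Total capacity.* Fix a small $\varepsilon>0$. Proposition 2, with $\varepsilon/4$ in place of $\varepsilon$ and $K=\lfloor(1-\varepsilon/4)D\rfloor$, gives
$$\sum_{j\le(1-\varepsilon)D}\langle\zeta_j,(I-\widetilde P)\zeta_j\rangle\xrightarrow{\mathbb P}0.\tag{14}$$

Since $\zeta_j$ is centered and independent of the other modes, $|\langle\zeta_j,Z(v)\rangle|\le\|\psi'\|_\infty|v_j|$. Combining this with (3), (4), and Bessel's inequality gives $\sum_{j>k}\langle\zeta_j,\mathcal K_n\zeta_j\rangle=O_{\mathbb P}(q^{2k})$ whenever $k=O(\log^2n)$. The operators $\mathcal K_n$ and $\Gamma_n$ have the same nonzero eigenvalues, so
$$\sum_{j>k}\langle\zeta_j,P\zeta_j\rangle\le\frac{O_{\mathbb P}(q^{2k})}{\lambda+\lambda_{\min}(\Gamma_n)}.\tag{15}$$
By Proposition 3 and the definition of $D$, the denominator is at least $q^{(2+\varepsilon)D}$ w.h.p. Hence
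$$\sum_{j>(1+\varepsilon)D}\langle\zeta_j,\widetilde P\zeta_j\rangle\xrightarrow{\mathbb P}0.\tag{16}$$
The remaining modes contribute between $0$ and $2\varepsilon D+1$. Thus $\mathrm{MC}_{n,\lambda}/D\to1$ in probability in all three theorems.

For the FP kernel, take $D=D_{\infty,\lambda}$. Proposition 2 again gives (14), and $P_{\infty,\lambda}\preceq\mathcal K_\infty/\lambda$ gives (16).

*Smallest eigenvalue.* Take $\lambda=0$ and $k=\lfloor(1-2\varepsilon)D\rfloor$. By (14), the left side of (15) is at least one w.h.p. Hence $\lambda_{\min}(\Gamma_n)=O_{\mathbb P}(q^{2k})$. Together with Proposition 3, this completes the proof of Theorem 1.

*Memory curve.* Here $j_0=0$. Let $\Pi_-$ and $\Pi_+$ project onto the modes appearing in (14) and (16), respectively. Those limits imply that $(I-\widetilde P)\Pi_-$ and $\widetilde P\Pi_+$ tend to zero in operator norm. Uniformly in $k\ge0$, therefore,
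$$\sum_{j\le(1-\varepsilon)D}\varphi_{jk}^2-o_{\mathbb P}(1)\le\mathrm{MC}(k+1)\le\sum_{j\le(1+\varepsilon)D}\varphi_{jk}^2+o_{\mathbb P}(1).\tag{17}$$

For an integer $N$, write $\omega(\xi)^N=\sum_lb_l\xi^l$. The functions $\varphi_j$ with $j>N$ span $\omega^NH^2$, which also has the orthonormal basis $(\xi^l\omega^N)_{l\ge0}$. Projecting $\xi^k$ onto this space gives
$$\sum_{j\le N}\varphi_{jk}^2=1-\sum_{l\le k}b_l^2=\sum_{l>k}b_l^2 .$$
The probability measure $\sum_lb_l^2\delta_{l/N}$ has characteristic function
$$\int_0^{2\pi}\Big(\omega(e^{i(\phi+t/N)})\overline{\omega(e^{i\phi})}\Big)^N\frac{d\phi}{2\pi}\longrightarrow\int_0^{2\pi}e^{it|\omega'(e^{i\phi})|}\frac{d\phi}{2\pi}.$$
It therefore converges to the law of $(1-p^2)/(1-2p\cos\phi+p^2)$ with $\phi$ uniform. This variable exceeds $y$ with probability $\mathfrak m_p(y)$. Substituting in (17) and letting $\varepsilon\downarrow0$ completes the proof of Theorem 2. ∎

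## Appendix F. The tanh and erf Feature Maps

Only (2) needs to be checked. Let $|b|\le d_0^{2/3}$.

*The case of tanh.* We may assume $\delta<1/4$. With $\nu_k=(i\pi(k+\frac12)-b)^{-1}$, the partial-fraction expansion gives
$$t_d:=-\frac{\tanh^{(d)}(b)}{d!}=\sum_{k\in\mathbb Z}\nu_k^{d+1}\qquad(d\ge1).$$
As in Turán's power-sum method, we remove the nearby poles with a polynomial. Put $W=\lfloor\delta d_0/2\rfloor$ and $Q(\xi)=\prod_{0<|k|\le W}(\xi-\nu_k)=\sum_lQ_l\xi^l$. Then
$$\sum_{l=0}^{2W}Q_l\,t_{d_0+l}=\nu_0^{d_0+1}Q(\nu_0)+\sum_{|k|>W}\nu_k^{d_0+1}Q(\nu_k).$$
We have $|\nu_0|\ge cd_0^{-2/3}$ and, for $k\neq0$, $|\nu_0-\nu_k|=\pi|k||\nu_0||\nu_k|\ge cd_0^{-4/3}$. The first term thus has modulus at least $c^{d_0}d_0^{-(2+4\delta)d_0/3}$.

Since $|\nu_k|\le\min\{1,1/|k|\}$, the last sum has modulus at most $C^{d_0}d_0^{-d_0}$, which is negligible in comparison. Also $\sum_l|Q_l|\le4^W$. Hence $|t_d|\ge e^{-O(d_0\log d_0)}$ for some $d\in[d_0,d_0+2W]$.

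*The case of erf.* Here $\psi'(b)=e^{-\pi b^2/4}$ and $\psi^{(d+2)}(b)=-\frac\pi2\big(b\psi^{(d+1)}(b)+d\psi^{(d)}(b)\big)$. For $d\ge1$, the quantities $M_d=\max\{|\psi^{(d)}(b)|,|\psi^{(d+1)}(b)|\}$ therefore satisfy $M_d\le(1+|b|)M_{d+1}$. Consequently
$$M_{d_0}\ge(1+|b|)^{-d_0}e^{-\pi b^2/4}\ge e^{-O(d_0^{4/3})}.\qquad∎$$
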